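# Direct cross-validation of nonlinear wavelet density estimators: a counterexample and a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

Theorem 5.4 of Hall and Penev (2001) asserts that a jump in the target density gives the cross-validation criterion of a thresholded wavelet estimator a large Gaussian fluctuation, whose law varies with the primary resolution level. We show that the theorem is false as stated, and replace it by an expansion with a short, elementary proof. We treat compactly supported, piecewise smooth densities and resolution levels of optimal order. With the usual threshold and truncation, the asserted fluctuation cancels when the number of thresholded levels diverges. When that number is fixed and the only jump is at the origin, a Gaussian limit does hold, but it requires a centring that depends on the resolution level. With the usual threshold and truncation, direct cross-validation also selects asymptotically optimally from any sufficiently sparse grid of levels of optimal order.

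*Keywords:* density estimation; hard thresholding; Hoeffding decomposition; least-squares cross-validation; primary resolution level

## 1. Introduction

### 1.1. The claimed failure of direct cross-validation

The primary resolution level $p$ of a wavelet estimator controls the balance between variance and bias, so it is natural to choose it by least-squares cross-validation. Tribouley (1995) did this for linear estimators. Hall and Penev (2001), henceforth HP, argued that the method breaks down for thresholded estimators of discontinuous densities. This is the leading claim of their paper, and it rests on their Theorem 5.4.

Suppose the density $f$ has $r$ derivatives on either side of a jump at the origin, and the wavelet has order $r$. Put $\nu=n^{1/(2r+1)}$ and $p=\lfloor\gamma\nu\rfloor$, and let $\hat D(p)$ be the leave-one-out term of the criterion. The theorem asserts that, for some random variables $U_n'$ not involving $\gamma$,

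$$
(n\nu)^{1/2}\{\hat D(p)-U_n'\}\to V(\gamma)\quad\text{in distribution},\tag{1.1}
$$

where $V$ is a centred Gaussian process whose marginal law varies with $\gamma$. For $r\ge2$ such a fluctuation would swamp the integrated squared error (ISE).

### 1.2. What holds instead

No proof of this statement, simpler or otherwise, can be given, because it is false. Section 4.2 exhibits a counterexample satisfying all of HP's hypotheses, and locates the error in their argument.

Let $q$ be the number of thresholded levels. Under the conditions of Section 3 we prove the following.

- If $q\to\infty$, as in HP's proof, any centred limit in (1.1) has the same law for every $\gamma$ (Theorem 4.2).
- If $q$ is fixed and the origin is the only discontinuity, (1.1) is impossible. It becomes true, with variance proportional to $2^{-q}/\gamma$, once a deterministic term depending on $\gamma$ is added (Theorem 4.3).
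- With the usual threshold, the criterion equals $\{1+o_p(1)\}\,\mathrm{ISE}$ plus a term free of $p$, uniformly over any $o(\nu^{1/2})$ prescribed levels of order $\nu$ (Theorem 4.4).

All three follow from one expansion, Theorem 4.1. Its proof uses a variance calculation, Bernstein's inequality and a monotonicity lemma. It needs no invariance principle and no result of HP.

We do not treat regression or minimization over all $p>0$. HP's results on multiple cross-validation of the linear estimator are not in question here.

### 1.3. Related work

For linear estimators, expanding the criterion by the decomposition of Hoeffding (1948) is classical. See Hall (1983) and Stone (1984) for kernel estimators, and Celisse (2014), Arlot and Lerasle (2016) and Maillard (2021) for cross-validation of projection estimators. Separating the wavelets that meet a singularity from the rest, and bounding the rest by Bernstein's inequality, follows the risk calculations of Hall and Patil (1995). Aya-Moreno *et al.* (2022) study a different, Hellinger-type criterion for wavelet estimators of $f^{1/2}$.

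The additional difficulty here is that deleting one observation can move a coefficient across the threshold. We handle this by combining Chebyshev's sum inequality with unbiasedness. The idea of turning a one-sided leave-one-out bound into a two-sided bound by controlling the mean appears in Kearns and Ron (1999). We know of no earlier correction of HP's theorem.

## 2. Summary of the argument

Call a wavelet *singular* if it lies over a break point of $f$, and *regular* otherwise. The proof has three steps.

1. Consider the linear estimator that keeps the scaling functions and the singular wavelets of the first $q$ levels. Its squared bias is $O(p^{-2r}+2^{-q}p^{-1})$.
2. Show that replacing the thresholded estimator by this one changes $\hat D$ negligibly.
3. For the linear estimator, $\hat D$ is a $U$-statistic. Apart from a term free of $p$, its linear part is a centred sample mean of the bias function.

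On the scale of (1.1), that sample mean has variance $O(\nu^{1-2r}+2^{-q})$. Each additional level therefore halves the bound on the contribution of the jump, and nothing remains as $q\to\infty$.

## 3. Details of the estimator

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm. Put

$$
p_i=2^ip,\qquad \phi_k(x)=p^{1/2}\phi(px-k),\qquad \psi_{ik}(x)=p_i^{1/2}\psi(p_ix-k),
$$

for $i\ge0$ and $k\in\mathbb Z$. Write $e_\lambda$ for any one of these functions, and set $b_\lambda=\int e_\lambda f$ and $\hat b_\lambda=n^{-1}\sum_je_\lambda(X_j)$. Given $C>0$, let

$$
\delta=C(n^{-1}\log n)^{1/2},\qquad \theta(x)=x\,I(|x|>\delta).
$$

The estimator is

$$
\hat f=\sum_k\hat b_k\phi_k+\sum_{i=0}^{q-1}\sum_k\theta(\hat b_{ik})\psi_{ik}.
$$

A subscript $-j$ means that $X_j$ is omitted, with $p$, $q$ and $\delta$ unchanged. As in HP's (5.8) and (5.9), define

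$$
\hat D(p)=n^{-1}\sum_{j=1}^n\hat f_{-j}(X_j),\qquad \mathrm{CV}(p)=\|\hat f\|^2-2\hat D(p).
$$

Also put $D(p)=\int\hat f f$ and $\mathrm{ISE}(p)=\|\hat f-f\|^2$. We use the following conditions.

**(A₁)** The functions $\phi$ and $\psi$ are continuous and vanish outside $[-v,v]$, and the $e_\lambda$ form an orthonormal basis. Also $\sum_k\phi(x-k)\equiv1$, and $\int x^s\psi(x)\,dx=0$ for integers $0\le s<r$, where $r\ge1$.

**(A₂)** The density $f$ has compact support and $M=\sup f<\infty$. Outside a finite set of *break points*, it has $r$ bounded, continuous derivatives.

**(A₃)** The sequences $p$ and $q$ are non-random, $p/\nu$ is bounded away from zero and infinity, and $p_q\delta^2\to0$.

The truncation condition in (A₃) is the one in HP's Theorem 5.1, and it implies $q=O(\log n)$. Throughout, $\alpha$ is a fixed number with $0<\alpha<C^2/(2M)$. One result needs a further condition.

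**(A₄)** For some such $\alpha$, $\;p_q\delta^2n^{-\alpha}=o\{(n\nu)^{-1/2}\}$.

For the usual threshold, meaning $C\ge(2M)^{1/2}$, condition (A₄) follows from (A₃): take $\alpha=3/4$ and note that $(n\nu)^{1/2}\le n^{2/3}$. For arbitrary $C>0$, the restrictions on $q$ in (A₃) and (A₄) hold whenever $q=o(\log n)$.

We discard indices whose supporting interval misses the support of $f$, since their true and empirical coefficients vanish. This leaves $O(p)$ scaling functions, and $O(p_i)$ wavelets at level $i$. Formally, $\psi_{ik}$ is singular if $[(k-v)/p_i,(k+v)/p_i]$ contains a break point. Each level has $O(1)$ singular wavelets.

Let $\mathcal A$ index the scaling functions and the singular wavelets with $i<q$. Then $\#\mathcal A=O(p+q)=O(\nu)$. Define

$$
h=f-\sum_{\lambda\in\mathcal A}b_\lambda e_\lambda,\qquad 
\Delta g=n^{-1}\sum_{j=1}^ng(X_j)-\int gf,\qquad 
U_n=\|f\|^2+2\Delta f.
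$$

The function $h$ is non-random, and $U_n$ depends on neither $p$ nor $q$. For every $g\in L^2$,

$$
\mathrm E(\Delta g)^2\le M\|g\|^2/n.\tag{3.1}
$$

## 4. Theoretical properties

### 4.1. Expansion of the criterion

**Theorem 4.1.** *Under* (A₁)–(A₃), *we have $\|h\|^2=O(p^{-2r}+p_q^{-1})$ and*

$$
\hat D(p)=U_n-\|h\|^2-2\Delta h+R_1,\tag{4.1}
$$

$$
\mathrm{CV}(p)=\mathrm{ISE}(p)-U_n+2\Delta h+R_2,\tag{4.2}
$$

*where $\mathrm E|R_1|+\mathrm E|R_2|=O(n^{-1}\nu^{1/2}+p_q\delta^2n^{-\alpha})$.*

We first prove a bound for a single coefficient. Suppress the index $\lambda$, write $Y_j=e_\lambda(X_j)$, and for a function $g$ put

$$
L(g)=n^{-1}\sum_jg(\hat b_{-j})Y_j,\qquad T(g)=n^{-1}\sum_jg(\hat b_{-j})(Y_j-b).
$$

A thresholded coefficient contributes $L(\theta)$ to $\hat D$ and $b\,\theta(\hat b)$ to $D$. Note that

$$
\mathrm E|L(g)|\le \mathrm E|T(g)|+\mathrm E|b\,g(\hat b_{-1})|.\tag{4.3}
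$$

**Lemma.** *If $g$ is non-decreasing, then $\mathrm E|T(g)|\le2\,\mathrm E|g(\hat b_{-1})(\hat b-b)|$.*

*Proof.* Since $\hat b_{-j}-\hat b=-(Y_j-\hat b)/(n-1)$, we have $\{g(\hat b_{-j})-g(\hat b)\}(Y_j-\hat b)\le0$. Summing over $j$ gives $\sum_jg(\hat b_{-j})(Y_j-\hat b)\le0$, that is,

$$
T(g)\le n^{-1}\sum_jg(\hat b_{-j})(\hat b-b).
$$

Because $Y_j$ is independent of $\hat b_{-j}$, we have $\mathrm E\,T(g)=0$. Hence $\mathrm E|T(g)|=2\,\mathrm E\max\{T(g),0\}$, and the bound follows. ∎

*Proof of Theorem 4.1.*

*Step 1: the bias.* For a regular wavelet, Taylor's formula and the vanishing moments give $b_{ik}=O(p_i^{-r-1/2})$. For any wavelet, $|b_{ik}|\le Mp_i^{-1/2}\int|\psi|$. By Parseval's identity,

$$
\|h\|^2=O\Big(\sum_{i\ge0}p_i\,p_i^{-2r-1}+\sum_{i\ge q}p_i^{-1}\Big)=O(p^{-2r}+p_q^{-1}).
$$

*Step 2: removing the threshold.* All bounds in this step are uniform over wavelets with $i<q$. Let $Z$ denote either $\hat b$ or $\hat b_{-1}$. Since $\operatorname{var}Y_1\le M$, we have $\mathrm E|Z-b|=O(n^{-1/2})$.

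For a singular wavelet we replace $\theta$ by the identity. The error function

$$
\rho(x)=x-\theta(x)=\max\{-\delta,\min(x,\delta)\}-\delta\operatorname{sgn}(x)I(|x|>\delta)
$$

is a difference of two non-decreasing functions bounded by $\delta$. The lemma therefore gives $\mathrm E|T(\rho)|\le4\delta\,\mathrm E|\hat b-b|=O(\delta^2)$. Also $|b\rho(Z)|\le\delta(\delta+|Z-b|)$, since $\rho(Z)=0$ unless $|Z|\le\delta$. By (4.3),

$$
\mathrm E|L(\rho)|+\mathrm E|b\rho(\hat b)|=O(\delta^2).\tag{4.4}
$$

For a regular wavelet we replace $\theta$ by zero. Here $b=O(p^{-r-1/2})=O(n^{-1/2})=o(\delta)$. Put $B=2p_q^{1/2}\sup|\psi|$. Then $B\delta\to0$ by (A₃), and so $|\hat b-\hat b_{-1}|\le B/(n-1)=o(\delta)$. For large $n$, therefore, $|Z|>\delta$ implies both $|b|\le|Z|$ and $|\hat b-b|\le2|Z|$. Since $\theta$ is non-decreasing, the lemma and (4.3) give

$$
\mathrm E|L(\theta)|\le5\,\mathrm E\,\theta(\hat b_{-1})^2,\qquad 
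\mathrm E|b\,\theta(\hat b)|\le\mathrm E\,\theta(\hat b)^2.\tag{4.5}
$$

Now $Z$ is an average of at least $n-1$ independent variables with mean $b$, variance at most $M$, and $|Y_j-b|\le B$. For such an average, Bernstein's inequality (Boucheron *et al.* 2013, Chapter 2) gives

$$
P(|Z-b|>t)\le2\exp\{-(n-1)t^2/(2M+Bt)\},\qquad t>0.
$$

Take $t=s(\delta-|b|)$. For large $n$ and all $s\ge1$,

$$
P(|Z|>s\delta)\le2\exp\Big\{-s\,\frac{(n-1)(\delta-|b|)^2}{2M+B\delta}\Big\}\le2n^{-\alpha s},
$$

because the fraction is asymptotic to $C^2(\log n)/(2M)$. Consequently

$$
\mathrm E\,\theta(Z)^2\le\sum_{s=1}^\infty(s+1)^2\delta^2P(|Z|>s\delta)=O(\delta^2n^{-\alpha}).\tag{4.6}
$$

Let $\hat D_0$ and $D_0$ be the versions of $\hat D$ and $D$ for the linear estimator $\sum_{\mathcal A}\hat b_\lambda e_\lambda$. Summing (4.4) over $O(q)$ singular wavelets, and (4.5)–(4.6) over $O(p_q)$ regular ones, we obtain

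$$
\mathrm E|\hat D-\hat D_0|+\mathrm E|D-D_0|=O(q\delta^2+p_q\delta^2n^{-\alpha}).\tag{4.7}
$$

Here $q\delta^2=O(n^{-1}\log^2n)=o(n^{-1}\nu^{1/2})$.

*Step 3: the linear estimator.* Put $\xi_\lambda=e_\lambda-b_\lambda$. For a finite index set $\mathcal B$, let

$$
W(\mathcal B)=\frac1{n(n-1)}\sum_{j\ne l}\sum_{\lambda\in\mathcal B}\xi_\lambda(X_j)\xi_\lambda(X_l).
$$

Terms belonging to different unordered pairs $\{j,l\}$ are centred and uncorrelated. The covariance matrix $\Gamma$ of $(e_\lambda(X_1))_{\lambda\in\mathcal B}$ has eigenvalues in $[0,M]$, because the $e_\lambda$ are orthonormal and $f\le M$. Hence

$$
\mathrm E\,W(\mathcal B)^2=\frac{2\operatorname{tr}(\Gamma^2)}{n(n-1)}\le\frac{2M^2\,\#\mathcal B}{n(n-1)}.\tag{4.8}
$$

In particular, $\mathrm E|W(\mathcal A)|=O(n^{-1}\nu^{1/2})$. Substituting $e_\lambda=b_\lambda+\xi_\lambda$ gives the identities

$$
\begin{aligned}
\hat D_0&=\frac1{n(n-1)}\sum_{j\ne l}\sum_{\lambda\in\mathcal A}e_\lambda(X_j)e_\lambda(X_l)=\|f\|^2-\|h\|^2+2\Delta(f-h)+W(\mathcal A),\\
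D_0&=\sum_{\lambda\in\mathcal A}\hat b_\lambda b_\lambda=\|f\|^2-\|h\|^2+\Delta(f-h).
\end{aligned}
$$

The first identity and (4.7) prove (4.1). Since $\mathrm{CV}-\mathrm{ISE}=-\|f\|^2-2(\hat D-D)$, the two identities and (4.7) prove (4.2). ∎

### 4.2. Failure of the asserted limit

**Theorem 4.2.** *Suppose that, for each $\gamma>0$, conditions* (A₁)–(A₄) *hold with $p=\lfloor\gamma\nu\rfloor$ and $q\to\infty$. Then*

$$
(n\nu)^{1/2}\{\hat D(p)-U_n+\|h\|^2\}\to0\quad\text{in }L^1.\tag{4.9}
$$

*If* (1.1) *holds for some $U_n'$ free of $\gamma$, and each $V(\gamma)$ has mean zero, then the law of $V(\gamma)$ does not depend on $\gamma$.*

*Proof.* By (A₄) and $\nu=o(n^{1/2})$, we have $(n\nu)^{1/2}\mathrm E|R_1|\to0$. By (3.1),

$$
n\nu\,\mathrm E(\Delta h)^2\le M\nu\|h\|^2=O(\nu^{1-2r}+2^{-q})\to0.
$$

Thus (4.1) gives (4.9).

Let $S_n(\gamma)$ be the left-hand side of (1.1). By (4.9),

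$$
S_n(\gamma_1)=S_n(\gamma_2)+d_n+o_p(1),
$$

with $d_n$ non-random. Both sequences $S_n(\gamma_1)$ and $S_n(\gamma_2)$ are tight, so $d_n$ is bounded and has a subsequential limit $d$. Hence $V(\gamma_1)$ has the law of $V(\gamma_2)+d$. Comparing means gives $d=0$. ∎

**A counterexample.** Take the Daubechies wavelet with $r=2$, which is compactly supported and Hölder continuous (Daubechies 1992). Let

$$
f(x)=\begin{cases}(1+x)^3,&-1\le x<0,\\ 3(1-x)^3,&0\le x\le1,\\ 0,&\text{otherwise,}\end{cases}
\qquad C=3,\qquad q=\lfloor0.7\log_2n\rfloor.
$$

This density has two bounded, continuous derivatives away from the origin, where it jumps from 1 to 3. Moreover $C^2>2\sup f$, $q\to\infty$, $p_q\delta^2\to0$ and $p^5\delta^2\to\infty$. All hypotheses of HP's Theorem 5.4 therefore hold, as do the conditions on $p$ and $q$ in their Theorem 5.1. Their region of interest may be taken to be $[-2,2]$; for large $n$, restricting the criterion to it changes nothing.

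Theorem 4.2 contradicts their conclusion. Explicitly, Theorem 4.1 with $\alpha=1$ gives

$$
\hat D(p)=U_n+O_p(n^{-4/5}),\qquad \mathrm{CV}(p)=\mathrm{ISE}(p)-U_n+O_p(n^{-9/10}),
$$

whereas (1.1) requires a dependence on $\gamma$ of order $n^{-3/5}$. One could produce a Gaussian limit artificially by adding noise to $U_n$, but it would be the same for every $\gamma$ and would have no effect on the choice of $p$.

**The error in the original argument.** In their (5.11), HP split $\hat D$ into the terms with $|k|\le v$ and those with $|k|>v$. They find a fluctuation in the former group. They state without proof that the latter group is free of $\gamma$ up to $o_p\{(n\nu)^{-1/2}\}$.

Suppose the origin is the only break point, and let $f_0$ be the part of $\sum_{\mathcal A}b_\lambda e_\lambda$ with $|k|\le v$. Apply Steps 2 and 3 to each group separately. Up to negligible terms, their random parts are respectively

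$$
2\Delta f_0\qquad\text{and}\qquad2\Delta f-2\Delta h-2\Delta f_0.
$$

The fluctuation in the first group thus appears in the second with the opposite sign, and cancels.

### 4.3. A corrected Gaussian limit

A limit of the kind HP describe does occur when $q$ is fixed.

**Theorem 4.3.** *Assume* (A₁) *and* (A₂), *that $f$ is continuous except at the origin, and that $f(0-)\ne f(0+)$. Fix $C>0$ and $q\ge0$, and let $p=\lfloor\gamma\nu\rfloor$. Then, jointly for any finitely many $\gamma>0$,*

$$
(n\nu)^{1/2}\{\hat D(p)-U_n+\|h\|^2\}\to V_q(\gamma)\quad\text{in distribution}.\tag{4.10}
$$

*Here $V_q$ is a centred Gaussian process with variance $2^{-q}\sigma^2/\gamma$, where $\sigma^2>0$ depends on neither $q$ nor $\gamma$. However,* (1.1) *cannot hold for two distinct values of $\gamma$ with a common $U_n'$.*

*Proof.* Conditions (A₃) and (A₄) hold automatically. By (4.1), the left-hand side of (4.10) equals $-2(n\nu)^{1/2}\Delta h+o_p(1)$.

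Let $J(u)$ equal $f(0-)$ for $u<0$ and $f(0+)$ for $u>0$. Put $c_k=\int J(u)\psi(u-k)\,du$, which vanishes for $|k|>v$. The function $f-J$ extends to a Lipschitz function on $\mathbb R$, so

$$
b_{ik}-p_i^{-1/2}c_k=\int(f-J)\psi_{ik}=O(p_i^{-3/2}).\tag{4.11}
$$

The left-hand side is zero for all but $O(p_i)$ values of $k$.

Some $c_k$ is non-zero. Otherwise (4.11) would make the wavelet series of $f$ converge uniformly, and $f$ would agree almost everywhere with a continuous function. Define

$$
w(u)=\sum_{i\ge0}\sum_kc_k\psi(2^iu-k).
$$

This series converges in $L^1$ and $L^2$, and $\int wJ=\|w\|^2=2\sum_kc_k^2>0$. Since $J\ge0$, it follows that $\sigma^2=4\int w^2J$ is positive.

Now $w(p_q\,\cdot)=\sum_{i\ge q}\sum_kp_i^{-1/2}c_k\psi_{ik}$, and $c_k=0$ whenever $\psi_{ik}$ is regular. By (4.11) and Parseval's identity, $\|h-w(p_q\,\cdot)\|=O(p^{-1})$. Since dilation is continuous in $L^2$,

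$$
\nu^{1/2}\|h-w(2^q\gamma\nu\,\cdot)\|\to0.\tag{4.12}
$$

By (3.1), we may therefore replace $h$ by $w(2^q\gamma\nu\,\cdot)$ in $(n\nu)^{1/2}\Delta h$.

For any $g\in L^1\cap L^2$, the variables $\nu^{1/2}g(\nu X_j)$ have mean $O(\nu^{-1/2})$ and second moment $\int g(u)^2f(u/\nu)\,du\to\int g^2J$. They satisfy Lindeberg's condition, because for each $\varepsilon>0$,

$$
M\int g^2\,I\{|g|>\varepsilon(n/\nu)^{1/2}\}\to0.
$$

Apply the central limit theorem with $g$ an arbitrary linear combination of the functions $w(2^q\gamma\,\cdot)$. This proves (4.10), with

$$
\operatorname{cov}\{V_q(\gamma_1),V_q(\gamma_2)\}=2^{2-q}\int w(\gamma_1u)\,w(\gamma_2u)\,J(u)\,du.
$$

Finally, (4.12) gives $\nu\|h\|^2\to2^{-q}\|w\|^2/\gamma$. The values of $(n\nu)^{1/2}\|h\|^2$ at two distinct $\gamma$ thus differ by an amount of exact order $(n/\nu)^{1/2}$. By (4.10), the corresponding difference of $(n\nu)^{1/2}\hat D(p)$ is not tight, which rules out (1.1). ∎

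### 4.4. Performance of direct nonlinear cross-validation

HP inferred from (1.1) that the criterion cannot track ISE at resolution levels of order $\nu$. On grids of moderate size, it does.

**Theorem 4.4.** *Assume* (A₁) *and* (A₂), *that $C\ge(2M)^{1/2}$, and that $q=q(n)$ satisfies $2^q\nu\delta^2\to0$. Fix $0<\gamma_1<\gamma_2$. Let $\mathcal G_n\subset[\gamma_1\nu,\gamma_2\nu]$ be a non-empty, non-random set with $o(\nu^{1/2})$ elements. Then*

$$
\max_{p\in\mathcal G_n}\left|\frac{\mathrm{CV}(p)+U_n}{\mathrm{ISE}(p)}-1\right|\to0\quad\text{in probability}.\tag{4.13}
$$

*Consequently, if $\hat p$ minimizes $\mathrm{CV}$ over $\mathcal G_n$, then $\mathrm{ISE}(\hat p)/\min_{\mathcal G_n}\mathrm{ISE}\to1$ in probability.*

*Proof.* Put $\tau(p)=\sum_{i\ge q}\sum_kb_{ik}^2$ and $m(p)=\tau(p)+\nu/n$. Step 1 shows that $\|h\|^2\le\tau(p)+O(p^{-2r})=O\{m(p)\}$. Using (3.1) and (4.2), with $\alpha=1-1/(4r+2)$, we obtain

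$$
\mathrm E|\mathrm{CV}(p)+U_n-\mathrm{ISE}(p)|=O\big[\{m(p)/n\}^{1/2}+n^{-1}\nu^{1/2}\big]=O\{\nu^{-1/2}m(p)\}.
$$

This holds along every sequence $p\in\mathcal G_n$, and hence uniformly. Markov's inequality and a union bound give

$$
\max_{p\in\mathcal G_n}\frac{|\mathrm{CV}(p)+U_n-\mathrm{ISE}(p)|}{m(p)}\to0\quad\text{in probability}.
$$

It remains to bound $\mathrm{ISE}(p)/m(p)$ from below. If $\mathcal B$ indexes the scaling functions, then

$$
\mathrm{ISE}(p)-\tau(p)\ge\sum_k(\hat b_k-b_k)^2=n^{-2}\sum_j\sum_k\{\phi_k(X_j)-b_k\}^2+(1-n^{-1})W(\mathcal B).
$$

The identity $\sum_k\phi(x-k)=1$ and the Cauchy–Schwarz inequality give $\sum_k\phi_k(X_j)^2\ge p/(2v+1)$. Also $\sum_kb_k^2\le M$. Since $(x-y)^2\ge x^2/2-y^2$, the first term on the right is at least $n^{-1}\{p/(4v+2)-M\}$.

By (4.8), $P\{|W(\mathcal B)|>\varepsilon\nu/n\}=O(\nu^{-1})$ for each $\varepsilon>0$. A second union bound shows that, for some $c>0$ and with probability tending to one, $\mathrm{ISE}(p)\ge c\,m(p)$ throughout $\mathcal G_n$. This proves (4.13). The last assertion follows because $U_n$ does not depend on $p$. ∎
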